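\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A single-loop tensor method for minimizing the gradient norm of convex functions, with a short proof of its complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of finding a point with gradient norm at most $\e$ for a convex function with Lipschitz $p$-th derivative. Dvurechensky, Ostroukhov, Gasnikov, Uribe and Ivanova proved the bounds $\tilde O(\e^{-2(p+1)/(3p+1)})$ and $\tilde O(\e^{-2/(3p+1)})$, given the initial objective residual and the initial distance to a solution, respectively. Their proof, like the later ones known to us, regularizes the objective and restarts an accelerated method whose rate is established separately. We prove both bounds directly, without logarithmic factors and for all $p\ge1$. Our method is one loop of accelerated tensor steps on the objective plus a linear function, whose slope is the auxiliary sequence of the method itself. Both bounds follow from one energy inequality, and the proof uses only convexity and Taylor's theorem.
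\end{abstract}

\section{Introduction}

High-order, or tensor, methods minimize a regularized Taylor polynomial of the objective at each step. Nesterov and Polyak~\cite{NP} gave global rates for the second-order step, and Nesterov~\cite{Nes21} showed that the subproblem of any order is convex when the objective is convex and the regularization is large enough. The acceleration scheme of Monteiro and Svaiter~\cite{MS} then led to the rate $O(k^{-(3p+1)/2})$ for the objective residual, with a binary search in every iteration~\cite{BJLLS,Gas19,JWZ}. The search was later removed in~\cite{CHJJS,KG}.

This paper concerns the gradient norm. Let $f:\R^n\to\R$ be convex with $M_p$-Lipschitz $p$-th derivative, and let $f^*=\inf f>-\infty$. Given $x_0$ and $\e>0$, we look for a point $\tilde z$ with $\|\nabla f(\tilde z)\|\le\e$. We assume either that $f(x_0)-f^*\le\Delta_0$, or that $\|x_0-x^*\|\le R$ for some minimizer $x^*$. In these two cases put, respectively,
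\[
K=\frac{M_p\Delta_0^p}{\e^{p+1}}\qquad\text{and}\qquad K=\frac{M_pR^p}{\e}.
\]
Grapiglia and Nesterov~\cite{GN} proved lower bounds of order $K^{2/(3p+1)}$ for tensor methods. The main result of Dvurechensky et al.~\cite[Theorems 4.1 and 4.2]{DOGUI} is that, for $p\ge2$, $\tilde O(K^{2/(3p+1)})$ oracle calls suffice in both cases.

Their proof has two layers. The inner layer is the rate for the objective residual, quoted from~\cite{BJLLS}. The outer layer adds a quadratic to $f$ as in~\cite{Nes12}, restarts the inner method, sums the lengths of the epochs, and turns the final residual into a gradient bound by a separate lemma from~\cite{GN}. This is done once for each of the two cases.

The inner layer has since become much shorter. The shortest version we know is that of Dorn~\cite[Section 2]{Dorn}, which combines the damped steps of Carmon et al.~\cite{CHJJS} with an a priori rule for the weights; see also~\cite{ABJS,CLLLZ}. It consists of an estimate for one tensor step, an energy inequality, and a count of damped and undamped steps. Inserting it into the outer layer of~\cite{DOGUI} removes the logarithmic factors and gives the simplest previous proof known to us. The accumulative regularization of Ji and Lan~\cite{JL} is more general, but it also has two layers.

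We show that the outer layer can be dropped. Our whole proof consists of the three parts just listed, so it is about as long as the inner layer alone; see Table~\ref{tab}. The theorems of~\cite{DOGUI} are phrased for the algorithms of that paper. We prove their complexity bounds for a different algorithm, with the same hypotheses, input data and oracle. The primal-dual method of~\cite[Section 5]{DOGUI} is a separate result and is not considered here.

\begin{table}[h]
\centering
\small
\caption{Proofs of upper bounds for minimizing the gradient norm.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
\textbf{Proof} & \textbf{Oracle calls} & \textbf{Accelerated method} & \textbf{Outer layer}\\
\hline\hline
\cite{DOGUI} & $\tilde O(K^{2/(3p+1)})$ & with binary search & regularization, restarts, final step\\
\cite{DOGUI} with \cite{Dorn} & $O(1+K^{2/(3p+1)})$ & with damping & regularization, restarts, final step\\
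This paper & $O(1+K^{2/(3p+1)})$ & with damping and tilt & none\\
\hline
\end{tabular}
\end{table}

Several ingredients are borrowed. The energy is modelled on the usual one of~\cite{MS}, the damping comes from~\cite{CHJJS}, and we count damped steps as in~\cite{Dorn}. Weights fixed in advance appear in~\cite{KG}. For $p=1$, weights that count down to the last iteration and a comparison with the last iterate are features of OGM-G~\cite{KF} and its relatives~\cite{KOPR,LPR}, and running such a method after an ordinary accelerated one was suggested in~\cite{NGGD}. The two halves of our weight sequence follow that pattern. What is new, to our knowledge, is the use of the auxiliary sequence as a linear tilt of the objective, together with the resulting energy inequality (Lemma~\ref{lem:energy}).

Section~\ref{sec:idea} explains the idea on one step. Section~\ref{sec:prelim} contains the estimate for a tensor step. In Section~\ref{sec:main} we present the method and derive both bounds, and Section~\ref{sec:concl} concludes.

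\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of multilinear forms. Throughout, $p\ge1$, $M_p>0$, and $f$ is convex and $p$ times differentiable with
\begin{equation}\label{eq:lip}
\|\nabla^pf(x)-\nabla^pf(y)\|\le M_p\|x-y\|,\qquad x,y\in\R^n.
\end{equation}
An oracle call at $x$ returns $f(x),\nabla f(x),\dots,\nabla^pf(x)$. For $v\in\R^n$, the \emph{tilted function} is
\[
f_v(x)=f(x)+\la v,x\ra .
\]
It is convex and also satisfies~\eqref{eq:lip}. Let $\Phi_{x,v}$ be its Taylor polynomial of degree $p$ at $x$. Taylor's theorem, applied to the gradient, gives
\begin{equation}\label{eq:taylor}
\|\nabla f_v(y)-\nabla\Phi_{x,v}(y)\|\le\frac{M_p}{(p-1)!}\|y-x\|^p .
\end{equation}
The tensor step is
\begin{equation}\label{eq:step}
T_v(x)\in\operatorname*{Arg\,min}_{y\in\R^n}\Big\{\Phi_{x,v}(y)+\frac{2pM_p}{(p+1)!}\|y-x\|^{p+1}\Big\}.
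\end{equation}
A minimizer exists because the function in braces is coercive. This function is also convex~\cite{Nes21}, although we will not need that.

\section{A motivating example: one change of the tilt}\label{sec:idea}

An accelerated method keeps a weight $A$ and an auxiliary point $v$, which it moves by gradient steps. Suppose that $v$ also tilts the objective, and let $h=\nabla f_v(z)$ at some point $z$. The usual analysis relies on the convexity bound
\[
A\,[f_v(z)-f_v(u)]\le A\la h,z-u\ra .
\]
After the step $v^+=v-bh$ with $0<b<1$, we have $\nabla f_{v^+}(z)=(1-b)h$. Hence
\[
\frac{A}{1-b}\,[f_{v^+}(z)-f_{v^+}(u)]\le A\la h,z-u\ra ,
\]
with the same right-hand side. A step that the method makes anyway thus multiplies the weight by $1/(1-b)$ at no cost. A larger weight permits a longer step, so $b$ can reach $1$ after finitely many iterations. When $b=1$, we have $\nabla f(z)=-v^+$. It is then enough to know that the auxiliary sequence is bounded, and a rescaling turns this bound into $\e$.

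\section{Preliminaries}\label{sec:prelim}

Smoothness enters the proof only through the following standard estimate (cf.~\cite[Corollary~1]{Nes21}). Put
\[
L=\frac{3^{p+1}M_p}{(p-1)!}.
\]

\begin{lemma}\label{lem:step}
Let $z=T_v(x)$ and $h=\nabla f_v(z)$. Then $\la h,x-z\ra\ge\|h\|\,(\|h\|/L)^{1/p}$.
\end{lemma}

\begin{proof}
Let $d=x-z$ and $m=\frac{2M_p}{(p-1)!}\|d\|^{p-1}$. The optimality condition for~\eqref{eq:step} is $\nabla\Phi_{x,v}(z)=md$, so \eqref{eq:taylor} reads $\|h-md\|\le\frac12m\|d\|$. Therefore
\[
\|h\|\le\tfrac32m\|d\|=L\,(\|d\|/3)^p,\qquad
\la h,d\ra\ge\tfrac12m\|d\|^2\ge\|h\|\,\|d\|/3 .
\]
By the first inequality, $\|d\|/3\ge(\|h\|/L)^{1/p}$. Substituting this into the second proves the lemma.
\end{proof}

\section{A single-loop tensor method for gradient norm minimization}\label{sec:main}

We first treat a normalized problem, in which the starting point is $0$ and the required accuracy is $3$. The two main bounds are rescalings of this case.

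\subsection{The method and its energy inequality}\label{sec:norm}

Define
\begin{equation}\label{eq:N}
N=\Big\lceil\big(2^{p+1}(p+1)^pL\big)^{\frac{2}{3p+1}}\Big\rceil,
\qquad
a_k=\begin{cases}
k^p/N^{p+1}, & 1\le k\le N,\\[2pt]
2/(2N+2-k), & N<k\le 2N.
\end{cases}
\end{equation}
Note that $0<a_k\le1$ and $a_{2N}=1$.

\begin{algorithm}[h]
\caption{Tilted accelerated tensor method}\label{alg}
\begin{algorithmic}[1]
\STATE Set $y=v=0$, $A=0$, $k=1$.
\LOOP
\STATE Set $a=a_k$, \ $x=\dfrac{Ay+av}{A+a}$, \ $z=T_v(x)$, \ $h=\nabla f(z)+v$.
\STATE If $\|h\|\le1$, \textbf{return} $z$.
\STATE Set $\theta=\min\big\{1,\ 1/(\sqrt N\,a\|h\|)\big\}$ and replace $(y,v,A)$ by
\[
y^+=\frac{(1-\theta)Ay+\theta(A+a)z}{A+\theta a},\qquad
v^+=v-\theta ah,\qquad
A^+=\frac{A+\theta a}{1-\theta a}.
\]
\STATE If $\theta=1$, increase $k$ by one.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

We call an update \emph{full} if $\theta=1$ and \emph{damped} if $\theta<1$. An update is made only when $\|h\|>1$, so $\theta a<1$. Thus $A^+$ is well defined and $A^+\ge A$. Also, no update with $k=2N$ is full, so $k$ never exceeds $2N$.

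\begin{lemma}\label{lem:weights}
In every iteration, $(p+1)^p(A+a)^p\ge(Na/2)^{p+1}$.
\end{lemma}

\begin{proof}
The weight $A$ never decreases, and a full update gives both $A^+\ge A+a$ and $A^+\ge A/(1-a)$.

If $k\le N$, then $(p+1)(A+a)\ge(p+1)(a_1+\dots+a_k)\ge(k/N)^{p+1}$. The $p$-th power of the right-hand side is $(Na)^{p+1}$.

If $k>N$, write $a=2/j$ with $2\le j\le N+1$. The first $N$ full updates give $(p+1)A\ge1$. The later ones have weights $2/i$ for $i=N+1,\dots,j+1$. Since $1-2/i\le(1-1/i)^2$, we get
\[
(p+1)A\ge\prod_{i=j+1}^{N+1}\Big(\frac{i}{i-1}\Big)^2=\Big(\frac{N+1}{j}\Big)^2 .
\]
Raise this to the power $p$, and use $2p\ge p+1$ and $(N+1)/j\ge\max\{1,Na/2\}$.
\end{proof}

For $u\in\R^n$, define the energy of the state $(y,v,A)$ by
\[
E(u)=A\,[f_v(y)-f_v(u)]+\tfrac12\|v-u\|^2 ,
\]
and let $E^+(u)$ be the energy of $(y^+,v^+,A^+)$.

\begin{lemma}\label{lem:energy}
Every update satisfies $E^+(u)\le E(u)-\frac12\|v^+-v\|^2$ for all $u\in\R^n$.
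\end{lemma}

\begin{proof}
Let $b=\theta a$ and $\xi=\|v^+-v\|=b\|h\|$. The function $D(u)=f(u)-f(z)-\la\nabla f(z),u-z\ra$ is convex and nonnegative, and $D(z)=0$. Since $\nabla f_v(z)=h$, $\nabla f_{v^+}(z)=(1-b)h$ and $(1-b)A^+=A+b$, we have the identities
\begin{align*}
E(u)&=A\,[D(y)-D(u)]+A\la h,y-u\ra+\tfrac12\|v-u\|^2,\\
E^+(u)&=A^+[D(y^+)-D(u)]+(A+b)\la h,y^+-u\ra+\tfrac12\|v-u-bh\|^2 .
\end{align*}
Here $A^+D(u)\ge AD(u)$. Moreover, $y^+$ is a convex combination of $y$ and $z$, and $a\le1$, so
\[
A^+D(y^+)\le\frac{1-\theta}{1-\theta a}\,AD(y)\le AD(y).
\]
Subtracting the two identities and using the definitions of $y^+$ and $x$, we obtain
\begin{equation}\label{eq:diff}
E^+(u)-E(u)\le\la h,(A+b)y^+-Ay-bv\ra+\tfrac12\xi^2=-\theta(A+a)\la h,x-z\ra+\tfrac12\xi^2 .
\end{equation}
Now apply Lemma~\ref{lem:step} with $\|h\|\ge\theta\|h\|=\xi/a$, and then Lemma~\ref{lem:weights} with $\xi\le N^{-1/2}$:
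\[
\theta(A+a)\la h,x-z\ra
\ge\xi^2\left(\frac{(A+a)^p}{L\,a^{p+1}\xi^{p-1}}\right)^{1/p}
\ge\xi^2\left(\frac{N^{p+1}N^{(p-1)/2}}{2^{p+1}(p+1)^pL}\right)^{1/p}
\ge\xi^2 .
\]
The last inequality is the choice of $N$ in~\eqref{eq:N}. Together with~\eqref{eq:diff}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:norm}
Suppose that some $w\in\R^n$ satisfies
\begin{equation}\label{eq:w}
\|w\|^2+2\,(f(w)-f^*)\le1 .
\end{equation}
Then Algorithm~\ref{alg} stops within $3N$ iterations, and its output satisfies $\|\nabla f(z)\|\le3$.
\end{theorem}

\begin{proof}
Consider the state $(y,v,A)$ after any number of updates, and let $S$ be the sum of $\|v^+-v\|^2$ over these updates. The initial energy is $\frac12\|u\|^2$, so Lemma~\ref{lem:energy} gives $2E(u)+S\le\|u\|^2$ for every $u$. Take $u=(Ay+w)/(A+1)$. Then $A(y-u)=u-w$, and the inequality becomes
\[
\|v-w\|^2+S\le\|w\|^2+2A\,[f(u)-f(y)].
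\]
By convexity, $A\,[f(u)-f(y)]\le\frac{A}{A+1}[f(w)-f(y)]\le f(w)-f^*$. Hence, by~\eqref{eq:w},
\[
\|v-w\|^2+S\le1 .
\]
Each damped update adds $1/N$ to $S$, so there are at most $N$ of them. There are at most $2N-1$ full updates. The method therefore stops within $3N$ iterations, and at that moment $\|\nabla f(z)\|\le\|h\|+\|v-w\|+\|w\|\le3$.
\end{proof}

Each iteration calls the oracle twice, at $x$ and at $z$. Since $(p+1)^p/p!\le e^{p+1}$, we have $2^{p+1}(p+1)^pL\le p\,(6e)^{p+1}M_p\le33^{p+1}M_p$. As $2(p+1)\le3p+1$, the number of oracle calls is at most
\begin{equation}\label{eq:calls}
6N\le6+198\,M_p^{2/(3p+1)} .
\end{equation}

\subsection{Complexity with respect to the initial objective residual}

For $\rho>0$, consider the rescaled function
\[
F_\rho(x)=\frac{3}{\e\rho}\,f(x_0+\rho x).
\]
It is convex and satisfies~\eqref{eq:lip} with constant $3M_p\rho^p/\e$. Moreover, $\|\nabla F_\rho(z)\|\le3$ means exactly that $\|\nabla f(x_0+\rho z)\|\le\e$. By \emph{Algorithm~\ref{alg} with scale $\rho$} we mean running it on $F_\rho$, with this Lipschitz constant, and returning $\tilde z=x_0+\rho z$.

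\begin{theorem}\label{thm:delta}
Let $f$ be convex and satisfy~\eqref{eq:lip}, and let $\Delta_0>0$ be such that $f(x_0)-f^*\le\Delta_0$. Then Algorithm~\ref{alg} with scale $\rho=6\Delta_0/\e$ returns a point with $\|\nabla f(\tilde z)\|\le\e$ after
\[
O\Bigg(1+\bigg(\frac{M_p\Delta_0^p}{\e^{p+1}}\bigg)^{\frac{2}{3p+1}}\Bigg)
\]
oracle calls and tensor steps.
\end{theorem}

\begin{proof}
We have $F_\rho(0)-\inf F_\rho\le3\Delta_0/(\e\rho)=\frac12$, so $F_\rho$ satisfies~\eqref{eq:w} with $w=0$. Apply Theorem~\ref{thm:norm} and~\eqref{eq:calls} with the Lipschitz constant $3\cdot6^pM_p\Delta_0^p/\e^{p+1}$.
\end{proof}

\subsection{Complexity with respect to the initial variable residual}

\begin{theorem}\label{thm:R}
Let $f$ be convex and satisfy~\eqref{eq:lip}, and let $R>0$ be such that $\|x_0-x^*\|\le R$ for some minimizer $x^*$. Then Algorithm~\ref{alg} with scale $\rho=R$ returns a point with $\|\nabla f(\tilde z)\|\le\e$ after
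\[
O\Bigg(1+\bigg(\frac{M_pR^p}{\e}\bigg)^{\frac{2}{3p+1}}\Bigg)
\]
oracle calls and tensor steps.
\end{theorem}

\begin{proof}
The point $w=(x^*-x_0)/R$ minimizes $F_\rho$ and has norm at most $1$, so it satisfies~\eqref{eq:w}. Apply Theorem~\ref{thm:norm} and~\eqref{eq:calls} with the Lipschitz constant $3M_pR^p/\e$.
\end{proof}

The constants in both theorems are absolute. These are the bounds of~\cite[Theorems 4.1 and 4.2]{DOGUI}, with the logarithmic factor removed and the additive logarithmic term replaced by a constant. Their order is that of the lower bounds in~\cite{GN}.

\begin{remark}
The tensor step is used only through Lemma~\ref{lem:step}. It may therefore be replaced by any approximate solution of~\eqref{eq:step} that satisfies the conclusion of that lemma with some constant $L$, provided that this $L$ is used in~\eqref{eq:N}.
\end{remark}

\begin{remark}
Like the methods of~\cite{DOGUI}, ours needs $M_p$, $\e$, and one of $\Delta_0$ and $R$ as input. For methods that do without the problem constants, see~\cite{JL}.
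\end{remark}

\section{Conclusions}\label{sec:concl}

Both complexity bounds of~\cite{DOGUI} for the gradient norm follow from a single run of an accelerated tensor method, once its auxiliary sequence is used to tilt the objective. The proof needs no strong convexity, restarts or binary search, and no prior rate for the objective residual. The two bounds differ only in the scale and in the choice of the point $w$ in~\eqref{eq:w}.

\end{document}
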